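# Rank-ordering, extended max-ordering and the limits of scalarization for multi-objective robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deterministic multi-objective optimization, one weight per objective suffices to reach every efficient solution. We determine how much of this remains true for set-based min–max robust efficiency with $k\ge2$ positive objectives. We measure a scalarization method by the Vapnik–Chervonenkis dimension of its sublevel sets, and by the factor within which the solutions it finds approximate all others. If arbitrary finite uncertainty sets are allowed, no method of finite dimension achieves a finite factor. If the outcome sets are convex, adding one weighted sum to the max-ordering method gives the factor $\sqrt k$, and every method of dimension polynomial in $k$ has factor $\Omega(\sqrt k)$. For combinatorial problems in which all objectives share an uncertainty budget $\Gamma$, we give methods with $k(\Gamma+1)$ parameters that find all set-based robust weakly efficient solutions and have compact mixed-integer linear formulations. For fixed $k$, we determine the exact order of the dimension needed for the factor $1+\varepsilon$ under convex, continuously bounded and discretely bounded uncertainty.

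**Keywords:** Multiple objective programming; Robust optimization; Scalarization; Approximation; Combinatorial optimization

## 1. Introduction

A decision with several uncertain objectives has a whole set of possible objective vectors. Point-based min–max robust efficiency (Kuroiwa & Lee, 2012) replaces this set by its componentwise worst case. Set-based min–max robust efficiency (Ehrgott, Ide, & Schöbel, 2014) compares the sets themselves. It therefore recognizes that the worst cases of different objectives need not occur together.

Set-based robust efficient solutions are usually computed by scalarization. The available methods use weighted sums and $\epsilon$-constraints (Ehrgott et al., 2014), Chebyshev functions (Ide, 2014), $p$-norms (Bokrantz & Fredriksson, 2017), and min-ordering and max-ordering functions (Schmidt, Schöbel, & Thom, 2019). Schmidt et al. exhibit an efficient solution that all of these methods miss. They suggest trying the second or third largest objective, or ordered median functions, next.

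Every efficient solution is optimal for *some* scalarizing function, but the function constructed by Bokrantz and Fredriksson (2017) has the solution's entire outcome set as its parameter. Vectorization schemes (Eichfelder, Quintana, & Rocktäschel, 2022; Eichfelder & Quintana, 2024) use families of auxiliary problems of increasing size. This leaves a basic question. Is there a scalarization method of moderate size that finds all efficient solutions, at least approximately?

In this paper we answer the question for problems with positive objectives. The *dimension* of a method (Definition 3) plays the role of its number of parameters, and is polynomial in the number $k$ of objectives for all methods listed in the second paragraph. A method has *guarantee* $\rho$ if every solution is dominated, up to the factor $\rho$, by a solution that the method finds. We prove the following bounds, where the last three rows concern fixed $k$ and $\varepsilon\to0$.

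| Class of problems | Guarantee $\rho$ | Least possible dimension |
|---|---|---|
| at most $N$ scenarios | any $\rho\ge1$ | independent of $\rho$, at least $kN$ |
| convex outcome sets | $\rho\ge\sqrt k$ | $k$ |
| convex outcome sets | $\rho<\sqrt k/(8a)$, $a\in\mathbb N$ | more than $k^a$ |
| convex outcome sets | $2\le\rho\le\sqrt k$ | between $2^{k/(14\rho^2)}$ and $\rho^{20k/\rho^2}$ |
| convex outcome sets | $1+\varepsilon$ | $\Theta(\varepsilon^{-(k-1)/2})$ |
| continuously bounded uncertainty | $1+\varepsilon$ | $\Theta(\varepsilon^{-1/2})$ |
| discretely bounded uncertainty | $1+\varepsilon$ | $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$ |

We also introduce two methods. The *extended max-ordering method* adds one weighted sum to the objectives of the max-ordering problem. For convex outcome sets it has guarantee $\sqrt k$, although neither ingredient alone does better than $k$. The *rank-ordering method* minimizes the worst case of an order statistic of weighted objectives. It finds all weakly efficient solutions under the discretely bounded uncertainty of Schmidt et al. (2019), and a variant does so under their continuously bounded uncertainty. The earlier algorithms of Raith, Schmidt, Schöbel, and Thom (2018) assume a separate budget for each objective, in which case the point-based and set-based concepts coincide.

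Our notion of approximation follows Papadimitriou and Yannakakis (2000). Helfrich, Herzel, Ruzika, and Thielen (2024) study guarantees of scalarizations for deterministic problems. Several of our tools come from other areas:

- Approximation within $\sqrt k$ by a Euclidean norm goes back to John (1948). Goemans, Harvey, Iwata, and Mirrokni (2009) and Balcan, Constantin, Iwata, and Wang (2012) apply it to set functions.
- Balcan et al. also obtain lower bounds for learning from sets with small intersections, and we adapt this idea. Rudelson (2016) has related lower bounds for unconditional convex bodies.
- Bertsimas and Goyal (2012) and Ben-Tal, El Housni, and Goyal (2020) dominate an uncertainty set by a simplex at a loss of $O(\sqrt k)$. This is a polar relative of Lemma 12.
- Our upper bounds use the lifting of Barvinok (2003) and the entropy bound of Bronshtein (1976).

Section 2 contains the definitions. Section 3 treats finite uncertainty sets and convex outcome sets. Section 4 is devoted to combinatorial problems with bounded uncertainty.

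## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. The relations $\le$ and $<$ between vectors hold componentwise. The nonnegative and positive orthants are $\mathbb R^k_\geqq$ and $\mathbb R^k_>$. We denote the unit vectors by $e_i$ and the all-ones vector by $\mathbf 1$. For $B\subseteq\mathbb R^k_\geqq$ let
$$D(B):=\{y\in\mathbb R^k_\geqq: y\le b\text{ for some }b\in B\}.$$

### 2.1. Multi-objective robust optimization

**Definition 1.** An *instance* consists of a feasible set $\mathcal X$ and an uncertainty set $\mathcal U$, both nonempty and compact, and a continuous map $z:\mathcal X\times\mathcal U\to\mathbb R^k_>$. The *outcome set* of $x$ is $z_{\mathcal U}(x):=\{z(x,\xi):\xi\in\mathcal U\}$, and we put $K(x):=D(z_{\mathcal U}(x))$.

A solution $x$ is *set-based min–max robust (setMR) weakly efficient* if no $x'\in\mathcal X$ satisfies $z_{\mathcal U}(x')\subseteq z_{\mathcal U}(x)-\mathbb R^k_>$. For $\rho\ge1$, we say that $x'$ *$\rho$-approximates* $x$ if $z_{\mathcal U}(x')\subseteq\rho K(x)$.

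### 2.2. Scalarization methods

**Definition 2.** A *scalarizing functional* $\Phi$ assigns a value in $\mathbb R\cup\{\infty\}$ to each nonempty compact subset of $\mathbb R^k_>$, such that
$$A\subseteq B-\mathbb R^k_>\ \text{ and }\ \Phi(B)<\infty\quad\Longrightarrow\quad\Phi(A)<\Phi(B).\tag{1}$$
A *method* is a family $\mathcal M$ of scalarizing functionals. It *finds* $x$ if, for some $\Phi\in\mathcal M$, the solution $x$ minimizes $\Phi(z_{\mathcal U}(\cdot))$ over $\mathcal X$ with a finite value.

Condition (1) ensures that only setMR weakly efficient solutions are found. The value $\infty$ allows for constraints. The main example is the problem
$$(\mathrm P(s))\qquad\min_{x\in\mathcal X}\max_{\xi\in\mathcal U}s(z(x,\xi)),$$
where $s$ is a *scalarizing function*: it is continuous, and $y<y'$ implies $s(y)<s(y')$. By compactness, $(\mathrm P(s))$ has an optimal solution.

**Definition 3.** A method $\mathcal M$ is *complete* on a class of instances if it finds all setMR weakly efficient solutions of these instances. It has *guarantee* $\rho$ on the class if, in each instance, every feasible solution is $\rho$-approximated by a solution that $\mathcal M$ finds.

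The *dimension* of $\mathcal M$ is the Vapnik–Chervonenkis (VC) dimension of the sets
$$\{y\in\mathbb R^k_>:\Phi(\{y\})<t\},\qquad\Phi\in\mathcal M,\ t\in\mathbb R.$$
This is the supremum of $|Y|$ over all finite sets $Y$ that are *shattered*, meaning that every subset of $Y$ is the intersection of $Y$ with one of these sets.

The method is fixed for the whole class. The choice of $\Phi$ within it may depend arbitrarily on the instance and on the solution to be approximated.

**Remark 4.** Suppose that membership in the sets above is decided from $d$ real parameters by $T$ arithmetic operations and comparisons. Then the dimension is $O(dT)$. If the exponential function may also be used, it is $O(d^2T^2)$ (Anthony & Bartlett, 1999, Theorems 8.4 and 8.14). Hence the weighted sum, $\epsilon$-constraint, augmented Chebyshev, min-ordering, max-ordering and ordered median methods have dimension polynomial in $k$, even with free reference points. The same holds for weighted $p$-norms with variable $p$, taking $\log y_i$ as the inputs.

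## 3. Scalarization methods for multi-objective uncertain problems

### 3.1. Geometric interpretation of guarantees

For a compact set $R\subseteq\mathbb R^k_\geqq$ containing a positive vector, define the *gauge*
$$\gamma_R(y):=\min\{t\ge0:y\in tD(R)\},\qquad y\in\mathbb R^k_\geqq.$$
It is monotone and positively homogeneous, and it is subadditive if $D(R)$ is convex. If $R\subseteq\mathbb R^k_>$, then $\gamma_R(y)=\min_{r\in R}\max_i y_i/r_i$ is a scalarizing function. The last part of the next lemma is a multiplicative form of Theorem 4.1 of Bokrantz and Fredriksson (2017).

**Lemma 5.** *Let $x\in\mathcal X$.*

1. *If $s$ is a scalarizing function and $z_{\mathcal U}(x)\subseteq\{y>0:s(y)\le t\}\subseteq\rho K(x)$ for some $t$, then every optimal solution of $(\mathrm P(s))$ $\rho$-approximates $x$.*
2. *This applies to $s=\gamma_R$ if $R\subseteq\mathbb R^k_>$ is compact and $K(x)\subseteq D(R)\subseteq\rho K(x)$.*
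3. *If moreover $D(R)=K(x)$ and $x$ is setMR weakly efficient, then $x$ is optimal for $(\mathrm P(\gamma_R))$.*

**Proof.** The value of $x$ is at most $t$, so all outcomes of an optimal solution lie in $\{s\le t\}$. This proves 1, and 2 is the case $t=1$. In 3, the value of $x$ is at most 1. A solution $x'$ of value less than 1 would satisfy $z_{\mathcal U}(x')\subseteq z_{\mathcal U}(x)-\mathbb R^k_>$. □

For lower bounds we let one uncertain solution compete with several deterministic ones.

**Definition 6.** Let $\mathcal B$ be a family of nonempty compact subsets of $\mathbb R^k_>$ that is closed under multiplication by positive scalars. A finite set $Y\subseteq\mathbb R^k_>$ is *$\rho$-shattered* by $\mathcal B$ if for every nonempty $A\subseteq Y$ there is $B\in\mathcal B$ with
$$A\subseteq D(B)\qquad\text{and}\qquad(Y\setminus A)\cap\rho D(B)=\emptyset.$$
A *test instance* for $\mathcal B$ has one solution with outcome set in $\mathcal B$, and finitely many other solutions with a single outcome each.

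Test instances can be realized as shortest path problems on parallel edges, one of which has an uncertain cost vector.

**Lemma 7.** *Let $Y$ be $\rho$-shattered by $\mathcal B$, and consider a class in which every test instance for $\mathcal B$ can be realized. Every method that has guarantee $\rho$ on this class, or is complete on it, has dimension at least $|Y|$.*

**Proof.** Let $\emptyset\ne A\subseteq Y$ and choose $B$ as in Definition 6. Multiply $B$ by a number slightly larger than 1. Then $A\subseteq B-\mathbb R^k_>$, and $Y\setminus A$ still avoids the closed set $\rho D(B)$.

Consider the instance with a solution $x^*$ of outcome set $B$ and, for each $y\in Y\setminus A$, a solution of outcome set $\{y\}$. Only $x^*$ itself $\rho$-approximates $x^*$, and $x^*$ is setMR weakly efficient. So the method finds $x^*$, say with $\Phi$. Put $t:=\Phi(B)$. Optimality gives $\Phi(\{y\})\ge t$ for $y\in Y\setminus A$, and (1) gives $\Phi(\{y\})<t$ for $y\in A$. The empty subset is obtained with a sufficiently small $t$. Thus $Y$ is shattered. □

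To bound dimensions from above, we use the following construction. A *template of size $P$* consists of a nonempty set $L\subseteq\{0,\dots,P\}^k$ and positive numbers $a_{i,l}$ for $i\in[k]$, $l\in[P]$. For each $\mu,\nu\in\mathbb R^k_>$ it generates the set
$$R=\{(r_{1,l_1},\dots,r_{k,l_k}):l\in L\},\qquad r_{i,0}=\nu_i,\quad r_{i,l}=\mu_ia_{i,l}\ \ (l\ge1).$$

**Lemma 8.** *The gauges of all sets generated by $F$ templates of size at most $P$ form a method of dimension $O(\log F+k\log(kP))$.*

**Proof.** A level $t>0$ can be absorbed into $\mu$ and $\nu$. The empty intersection with a finite set also arises from small $\mu,\nu$. For a fixed template, the comparisons $y_i<\mu_ia_{i,l}$ and $y_i<\nu_i$ decide whether $\gamma_R(y)<1$. On $M$ points, these comparisons have at most $(MP+1)(M+1)$ patterns for each $i$. If the points are shattered, then $2^M\le F(MP+1)^{2k}$. Hence $M\le2\log_2F$ or $M\le4k\log_2(MP+1)$, and the claim follows. □

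### 3.2. Finite uncertainty sets

Let $v(k,N)$ be the VC dimension, on $\mathbb R^k_>$, of the sets $D(R)$ with $R\subseteq\mathbb R^k_>$ and $1\le|R|\le N$. With $N$ scenarios, any finite guarantee needs the same dimension as completeness.

**Theorem 9.** *Consider the instances with $|\mathcal U|\le N$. For every $\rho\ge1$, the least dimension of a method with guarantee $\rho$ equals $v(k,N)$, and it is attained by a complete method. Moreover, $v(k,N)\ge kN$.*

*In particular, no method of finite dimension has a finite guarantee on all instances with finite uncertainty sets, even for $k=2$.*

**Proof.** By Lemma 5, the gauges $\gamma_R$ with $|R|\le N$ form a complete method with guarantee 1. On a finite set, $\{\gamma_R<t\}$ agrees with $D(t'R)$ for a suitable $t'>0$. So the dimension is at most $v(k,N)$.

Conversely, let $Y$ be shattered by finitely many sets $D(R)$ with $|R|\le N$. Raise all coordinates of the points in $Y$ and in these sets $R$ to the power $q$. This replaces each value $\gamma_R(y)$ by $\gamma_R(y)^q$. For large $q$, all values above 1 exceed $\rho$. The new set is then $\rho$-shattered, and Lemma 7 applies.

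Finally, put $c^j:=(2j,\,2(N+1-j),\,1,\dots,1)$ and $Y:=\{c^j+e_i:j\in[N],\,i\in[k]\}$. For $A\subseteq Y$, let $r^j$ be $c^j$ plus the sum of all $e_i$ with $c^j+e_i\in A$. The first two coordinates show that $c^{j'}+e_i\not\le r^j$ for $j'\ne j$. Hence $Y\cap D(\{r^1,\dots,r^N\})=A$. □

### 3.3. Solutions found with the extended max-ordering method

We call an instance *outcome-convex* if $K(x)$ is convex for every $x$. This holds if $\mathcal U$ is convex and the objectives are concave in $\xi$. Examples are linear costs with polyhedral or ellipsoidal uncertainty. No convexity of $\mathcal X$ is required.

**Example 10.** The following outcome-convex instances, with small $\eta>0$, show the limits of the basic methods.

a) Let $x^*$ have outcome set $\operatorname{conv}\{e_i+\eta\mathbf 1:i\in[k]\}$, and let $x'$ have the single outcome $\mathbf 1$. The worst case of each objective is smaller for $x'$. So the max-ordering and $\epsilon$-constraint methods find only $x'$, which does not approximate $x^*$ within less than $k/(1+k\eta)$.

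b) Let $x^*$ have outcome $\mathbf 1$, and let $k$ other solutions have outcomes $(1-2\eta)ke_i+\eta\mathbf 1$. Their average is $(1-\eta)\mathbf 1$, so no weighted sum finds $x^*$.

c) Let $x^*$ have outcome $\mathbf 1$. For each $i$, add a solution with value $1/2$ in objective $i$ and $1/\eta$ in all others. No min-ordering problem finds $x^*$.

Thus the first three methods have no guarantee below $k$, and the min-ordering method has no finite guarantee.

**Definition 11.** For $\lambda,\mu\in\mathbb R^k_>$, the *extended max-ordering problem* is
$$(\text{P-ext}(\lambda,\mu))\qquad\min_{x\in\mathcal X}\max_{\xi\in\mathcal U}\max\Big\{\lambda_1z_1(x,\xi),\dots,\lambda_kz_k(x,\xi),\ \sum_{i\in[k]}\mu_iz_i(x,\xi)\Big\}.$$

This is a max-ordering problem with $k+1$ objectives. For linear costs, its epigraph formulation has $k+1$ ordinary robust linear constraints. Its analysis rests on the next inequality. A *convex corner* is a compact convex set $K=D(K)$ that contains a positive vector.

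**Lemma 12.** *Let $K\subseteq\mathbb R^k_\geqq$ be a convex corner, let $\bar z_i:=\max_{y\in K}y_i$, and let $u\in K$ be positive. Then*
$$\gamma_K(y)^2\le Q(y):=\sum_{i\in[k]}\frac{y_i^2}{u_i\bar z_i}\qquad\text{for all }y\ge0.\tag{2}$$
*If $u$ maximizes $\prod_iy_i$ over $K$, then every $y\in K$ satisfies*
$$Q(y)\le\sum_{i\in[k]}\frac{y_i}{u_i}\le k.\tag{3}$$

**Proof.** For $\tau>0$, the inequality of arithmetic and geometric means gives $y_i\le\tau u_i+y_i^2/(4\tau u_i)$. In vector form,
$$y\le\tau u+\sum_{i\in[k]}\frac{y_i^2}{4\tau u_i\bar z_i}\,\bar z_ie_i.$$
The points $u$ and $\bar z_ie_i$ lie in $K$. Monotonicity and subadditivity give $\gamma_K(y)\le\tau+Q(y)/(4\tau)$. Minimizing over $\tau$ proves (2).

The first inequality in (3) follows from $y_i\le\bar z_i$. For the second, the derivative of $\sum_i\log y_i$ at its maximizer $u$ in the direction $y-u$ is nonpositive. □

**Theorem 13.** *On outcome-convex instances:*

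1. *The extended max-ordering method has guarantee $\sqrt k$.*
2. *The weighted Euclidean norms have guarantee $\sqrt k$.*
3. *For $h\in[k]$, the ordered median functions that sum the $h$ largest of the values $\lambda_iy_i$, with $\lambda>0$, have guarantee $h+k/h$. For $h=\lceil\sqrt k\,\rceil$ this is at most $2\sqrt k+1$.*

**Proof.** Fix $x$, let $K=K(x)$, and choose $u$ as in (3). In each case we apply Lemma 5.

1. Set $\lambda_i=1/\bar z_i$ and $\mu_i=1/(ku_i)$. By (3), the scalarizing function is at most 1 on $K$. By (2),
$$\gamma_K(y)^2\le k\cdot\max_i\lambda_iy_i\cdot\sum_i\mu_iy_i.\tag{4}$$
So the sublevel set for level 1 lies in $\sqrt kK$.

2. By (2) and (3), $K\subseteq\{y\ge0:Q(y)\le k\}\subseteq\sqrt kK$.

3. Set $\lambda_i=\max\{1/\bar z_i,\,1/(hu_i)\}$, and let $s$ be the resulting function. Bounding the maximum by the sum and using (3) gives $s\le h+k/h$ on $K$. For any $y\ge0$, let $\theta$ be the $h$-th largest value $\lambda_iy_i$. Then
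$$y_i\le\frac{\theta+(\lambda_iy_i-\theta)^+}{\lambda_i}\le h\theta u_i+(\lambda_iy_i-\theta)^+\bar z_i.$$
Hence $\gamma_K(y)\le h\theta+\sum_i(\lambda_iy_i-\theta)^+=s(y)$. □

**Remark 14.** The weights can be computed from weighted-sum worst cases. Let $0<\varepsilon\le1$ and $\sigma=\varepsilon/((1+\varepsilon)k)$. Start with $u$ equal to the average of $k$ points of $K$ that maximize the individual coordinates, so $u\ge\bar z/k$. While some $y\in K$ has $\sum_iy_i/u_i>(1+\varepsilon)k$, replace $u$ by $(u+\sigma y)/(1+\sigma)$.

Each step increases $\sum_i\ln u_i$ by at least $\ln(1+\varepsilon)-\varepsilon/(1+\varepsilon)\ge\varepsilon^2/8$. So there are at most $8\varepsilon^{-2}k\ln k$ steps. With $\mu_i=1/((1+\varepsilon)ku_i)$, the proof of part 1 gives the factor $\sqrt{(1+\varepsilon)k}$.

### 3.4. Best possible guarantees for convex outcome sets

Let $V(k,\rho)$ be the least dimension of a method with guarantee $\rho$ on outcome-convex instances. We use the following theorem of Bronshtein (1976).

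**(B)** *For each $k\ge2$ there is a constant $C_k$ with the following property. For $0<\eta\le1$, some family of at most $\exp(C_k\eta^{-(k-1)/2})$ compact convex subsets of $[0,1]^k$ contains a member within Hausdorff distance $\eta$ of every nonempty compact convex subset of $[0,1]^k$.*

We call such a family an *$\eta$-net*, and measure distances in the maximum norm.

**Theorem 15.** *Let $\rho\ge1$.*

1. *$V(k,\rho)\ge k$, with equality if and only if $\rho\ge\sqrt k$.*
2. *For every integer $a\ge1$, a method of dimension at most $k^a$ has no guarantee below $\sqrt k/(8a)$ on outcome-convex instances.*
3. *$V(k,\rho)\ge2^{k/(14\rho^2)}$. If $2\le\rho\le\sqrt k$, then $V(k,\rho)\le\rho^{20k/\rho^2}$.*
4. *For fixed $k$ and $\varepsilon\to0$, $V(k,1+\varepsilon)=\Theta(\varepsilon^{-(k-1)/2})$.*

*All lower bounds hold already for shortest path problems whose uncertainty set is a polytope.*

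**Proof.** *Lower bounds.* Suppose that $M\ge2$ vectors $y^1,\dots,y^M\ge0$ satisfy
$$\langle y^j,y^j\rangle>\rho\,\langle y^j,y^{j'}\rangle\qquad\text{for all }j\ne j'.\tag{5}$$
Adding a small multiple of $\mathbf 1$ makes them positive and preserves (5). For a nonempty subset $A$ of them, take $B=\operatorname{conv}A$. If $y^j\notin A$, the function $\langle y^j,\cdot\rangle$ separates $y^j$ from $\rho D(B)$. So the vectors are $\rho$-shattered by polytopes, and Lemma 7 gives $V(k,\rho)\ge M$. We use four such families.

For 1, the vectors $e_1,\dots,e_k$ satisfy (5) for every $\rho$. If $\rho<\sqrt k$, we may add $\mathbf 1/\sqrt k$.

For 2, suppose $1\le\rho<\sqrt k/(8a)$, so $k>64$. By Bertrand's postulate there is a prime $q$ with $k^{1/4}<\sqrt k/2<q\le\sqrt k$. Note that $q>4a\rho$. Take the incidence vectors of the graphs in $\mathbb F_q^2$ of all polynomials of degree at most $4a$, padded with zeros. This is the design of Nisan and Wigderson (1994). Each graph has $q$ points, and two graphs share at most $4a$ points. Thus (5) holds with $M=q^{4a+1}>k^a$.

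For 3, let $q=\lceil2e\rho\rceil\le7\rho$ and $n=\lfloor k/(7\rho)\rfloor$. If $n=0$, the bound follows from $V(k,\rho)\ge2$. Otherwise $n\ge k/(14\rho)$. By the Chernoff bound, a random word in $[q]^n$ agrees with a fixed word in at least $n/\rho$ positions with probability at most $(e\rho/q)^{n/\rho}\le2^{-n/\rho}$. Greedy selection therefore gives at least $2^{n/\rho}$ words that pairwise agree in fewer than $n/\rho$ positions. Their incidence vectors have $nq\le k$ coordinates and satisfy (5).

For 4, take a maximal set of nonnegative Euclidean unit vectors with pairwise Euclidean distances at least $\sqrt{2\varepsilon}$. Comparing surface areas shows that it has $\Omega(\varepsilon^{-(k-1)/2})$ elements. Their pairwise inner products are at most $1-\varepsilon<1/(1+\varepsilon)$.

*Upper bound in 1.* Let $\psi:\mathbb R^k_>\to\mathbb R^m_>$ be a fixed map. We claim that the sets $\{y:\langle w,\psi(y)\rangle<t\}$ with $w>0$ shatter at most $m$ points. Any $m+1$ points admit a linear relation
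$$\sum_{y\in A}\beta_y\psi(y)=\sum_{y\in A'}\beta_y\psi(y)$$
with positive coefficients and disjoint nonempty sets $A,A'$. We may assume $\sum_A\beta_y\le\sum_{A'}\beta_y$. A sublevel set that contains $A$ has $t>0$. If it also avoided $A'$, the inner product with $w$ would be smaller on the left than on the right. This proves the claim. With $\psi(y)=(y_1^2,\dots,y_k^2)$, Theorem 13(2) gives $V(k,\sqrt k)\le k$.

*Upper bound in 3.* We lift to monomials, following Barvinok (2003). Let $d=\lceil9k/\rho^2\rceil\le10k/\rho^2$. Since $\rho\ge2$, the number of monomials $y^\alpha$ of degree $d$ is
$$m\le\big(e(1+k/d)\big)^d\le\big(e\rho^2(\tfrac14+\tfrac19)\big)^d\le\rho^{2d}.$$
For $K=K(x)$, let $W=\{w\ge0:\langle w,y\rangle\le1\text{ for all }y\in K\}$. This set is compact and contains a positive vector, and $\gamma_K(y)=\max_{w\in W}\langle w,y\rangle$ by separation. Hence
$$K'=\Big\{v\in\mathbb R^m_\geqq:\sum_\alpha\tbinom d\alpha w^\alpha v_\alpha\le1\text{ for all }w\in W\Big\}$$
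is a convex corner with $\gamma_{K'}((y^\alpha)_\alpha)=\gamma_K(y)^d$. Lemma 12, applied to $K'$, gives a function $s(y)=\sum_\alpha a_\alpha y^{2\alpha}$ with positive coefficients such that $\gamma_K^{2d}\le s$ everywhere and $s\le m$ on $K$. By Lemma 5, these functions have guarantee $m^{1/(2d)}\le\rho$. By the claim above, their dimension is at most $m$.

*Upper bound in 4.* Let $\eta=1/\lceil3k/\varepsilon\rceil$. Scale the objectives so that $K=K(x)$ has $\bar z=\mathbf 1$. Then $\gamma_K(\mathbf 1)\le k$. Choose $C$ in the $\eta$-net within distance $\eta$ of $K$, and put
$$R=\{\eta(\lceil c/\eta\rceil+\mathbf 1):c\in C\},$$
rounding componentwise. Then $K\subseteq D(R)$. Each $r\in R$ satisfies $r\le y+3\eta\mathbf 1$ for some $y\in K$, so $R\subseteq(1+\varepsilon)K$. Each member of the net defines a template of size $1/\eta+1$, whose parameter $\mu$ undoes the scaling. Lemmas 5 and 8 give guarantee $1+\varepsilon$ with dimension $O(\varepsilon^{-(k-1)/2})$. □

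By Remark 4 and Theorems 13 and 15, the ordered median method suggested by Schmidt et al. (2019) has best guarantee $\Theta(\sqrt k)$ on outcome-convex instances. By Theorem 9 it has no finite guarantee in general.

**Remark 16.** For methods consisting of problems $(\mathrm P(s))$ with quasiconvex $s$, the lower bounds of Theorem 15 also hold when $\mathcal X$ is a cube, $\mathcal U$ is a simplex, and $z$ is affine in each argument.

To see this, let $Y$ be a set of positive vectors satisfying (5), and let $\emptyset\ne A\subsetneq Y$. Put $\mathcal X=[0,1]^{Y\setminus A}$ and index the vertices of $\mathcal U$ by $Y$. Let vertex $y$ have the outcome
$$\Big(1+\eta+\eta\sum_{v\in Y\setminus A}(1-x_v)\Big)y\quad\text{if }y\in A,\qquad\big(\eta+(1-\eta)x_y\big)y\quad\text{otherwise}.$$
Choose $\eta$ so small that $\eta y<y'$ for all $y,y'\in Y$ and that $Y\setminus A$ avoids $\rho K(0)$. Let $x$ be optimal for $(\mathrm P(s))$ with value $t$, and suppose it $\rho$-approximates the solution $0$. Then all $x_v<1$, and $s<t$ on $A$.

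Suppose $s(v)<t$ for some $v\in Y\setminus A$. Raise $x_v$ to 1 and slightly decrease all other positive coordinates of $x$. Each vertex outcome now has decreased strictly, equals $v$, or lies strictly below a point of $A$. By quasiconvexity the value drops below $t$, a contradiction. So $\{s<t\}$ cuts out $A$. The subsets $\emptyset$ and $Y$ are cut out by small and large levels.

## 4. The rank-ordering method for multi-objective uncertain combinatorial problems

Let $\mathcal X\subseteq\{0,1\}^n$ and $z(x,c)=cx$. We are given nominal costs $\hat c\in\mathbb R^{k\times n}_\geqq$ with $\hat cx>0$ for all $x\in\mathcal X$, deviations $\delta\in\mathbb R^{k\times n}_\geqq$, and an integer budget $\Gamma\ge0$. Extending Bertsimas and Sim (2003), Schmidt et al. (2019) define the *discretely bounded* uncertainty set
$$\mathcal U^d=\Big\{(\hat c_{i,j}+\beta_{i,j}\delta_{i,j})_{i,j}:\beta\in\{0,1\}^{k\times n},\ \sum_{i,j}\beta_{i,j}\le\Gamma\Big\}.$$
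The *continuously bounded* set $\mathcal U^c=\operatorname{conv}\mathcal U^d$ allows $\beta\in[0,1]^{k\times n}$.

The worst value of objective $i$ under budget $b\ge0$ is
$$f_i(x,b):=\sum_j\hat c_{i,j}x_j+\max\Big\{\sum_j\beta_j\delta_{i,j}x_j:\beta\in[0,1]^n,\ \sum_j\beta_j\le b\Big\}.$$
As a function of $b$, it is positive, nondecreasing, concave, and linear between consecutive integers. For integer $b$, a binary $\beta$ attains the maximum. Write $f(x,b)=(f_i(x,b_i))_i$ for a vector $b$. The sets $K(x)$ for the two uncertainty sets are then
$$\begin{aligned}K^d(x)&=D\big(\{f(x,l):l\in\mathbb Z^k_\geqq,\ \textstyle\sum_il_i\le\Gamma\}\big),\\K^c(x)&=D\big(\{f(x,b):b\in\mathbb R^k_\geqq,\ \textstyle\sum_ib_i\le\Gamma\}\big).\end{aligned}\tag{6}$$
We will repeatedly use that a nonnegative concave function on $[0,\infty)$ satisfies $f(\alpha b)\le\alpha f(b)$ for $\alpha\ge1$.

### 4.1. Solutions found with the rank-ordering method

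Schmidt et al. (2019, Theorem 27) express the min-ordering value of $x$ as an order statistic of a matrix built from the numbers $f_i(x,l)$. We use the reciprocals of these numbers as weights.

**Definition 17.** Let $p\ge1$, and let $r=(r_{i,h})$, with $i\in[k]$ and $0\le h<p$, be a positive matrix with nondecreasing rows. Let $s_r(y)$ be the $p$-th largest of the $kp$ numbers $y_i/r_{i,h}$. The *rank-ordering problem* is
$$(\text{P-rank}(r))\qquad\min_{x\in\mathcal X}\max_{\xi\in\mathcal U}s_r(z(x,\xi)).$$
If the rows of $r$ are also concave, let $g_i$ be the piecewise linear interpolation of row $i$ on $[0,p-1]$. The *interpolated problem* $(\text{P-rank}^c(r))$ uses, in place of $s_r$, the gauge of
$$R^c(r):=\Big\{(g_i(b_i))_i:b\ge0,\ \sum_ib_i\le p-1\Big\}.$$

For $p=1$, both are the max-ordering problem with reference point 0.

**Lemma 18.** *The function $s_r$ is the gauge of $R(r):=\{(r_{i,l_i})_i:l\in\mathbb Z^k_\geqq,\ \sum_il_i\le p-1\}$.*

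**Proof.** By homogeneity it suffices to compare the sublevel sets for level 1. Let $l_i$ be the number of indices $h$ with $y_i>r_{i,h}$. Then $s_r(y)\le1$ if and only if $\sum_il_i\le p-1$. In that case $y_i\le r_{i,l_i}$ for all $i$, so $y\in D(R(r))$. Conversely, $y_i\le r_{i,l'_i}$ implies $l_i\le l'_i$. □

**Theorem 19.** *With $p=\Gamma+1$, and hence $k(\Gamma+1)$ parameters, the problems $(\text{P-rank}(r))$ form a complete method for $\mathcal U^d$. The problems $(\text{P-rank}^c(r))$ form a complete method for $\mathcal U^c$.*

*For $k=2$, the problems $(\text{P-rank}(r))$ with $p\le N$ are also complete on all instances with at most $N$ scenarios.*

**Proof.** Let $x$ be setMR weakly efficient and put $r_{i,h}=f_i(x,h)$. By (6), $D(R(r))=K^d(x)$ and $D(R^c(r))=K^c(x)$. Lemmas 18 and 5 show that $x$ is optimal.

For the last claim, list the maximal outcomes of $x$ as $y^0,\dots,y^{p-1}$ with increasing first coordinates. Their second coordinates decrease. Put $r_{1,h}=y^h_1$ and $r_{2,h}=y^{p-1-h}_2$. Then $D(R(r))=K(x)$, and the same lemmas apply. □

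**Example 20.** In Example 14 of Schmidt et al. (2019), the solutions $x^1,x^2,x^3$ have the outcome sets
$$\{(1.5,1.5)\},\qquad\{(0.5,4),(4,0.5)\},\qquad\{(1,3),(3,1)\}.$$
None of the methods considered there finds $x^3$. Take the second largest of $y_1,\ y_1/3,\ y_2,\ y_2/3$. The worst-case values are $3/2$, $4/3$ and $1$, so $x^3$ is the unique optimal solution.

### 4.2. MILP formulations

There are exponentially many ways to divide the budget among the objectives. We handle all of them by a dynamic program. Both formulations use the following constraints, for $i\in[k]$, $j\in[n]$ and integers $0\le l\le q\le\Gamma$:
$$m_{i,l}=\sum_j\hat c_{i,j}x_j+l\theta_{i,l}+\sum_j\sigma_{i,l,j},\qquad\sigma_{i,l,j}\ge\delta_{i,j}x_j-\theta_{i,l},\qquad\sigma,\theta\ge0,\tag{7}$$
$$\pi_{0,q}=0,\qquad\pi_{i,q}\ge\pi_{i-1,q-l}+b_{i,l},\qquad b\ge0,\qquad t\ge0.\tag{8}$$
For $\mathcal U^d$, let $H=\max_i\sum_j(\hat c_{i,j}+\delta_{i,j})/r_{i,0}$. For $0\le h\le\Gamma$ we add
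$$\frac{m_{i,l}}{r_{i,h}}\le t+Hw_{i,l,h},\qquad w_{i,l,h}\in\{0,1\},\qquad b_{i,l}=\sum_{h'}w_{i,l,h'},\qquad\pi_{k,\Gamma}\le\Gamma.\tag{9}$$
For $\mathcal U^c$ we instead add, for $0\le h<\Gamma$,
$$m_{i,l}\le t\,r_{i,h}+(r_{i,h+1}-r_{i,h})(b_{i,l}-ht),\qquad\pi_{k,\Gamma}\le\Gamma t.\tag{10}$$

**Theorem 21.** *Let $\Gamma\ge1$ and $p=\Gamma+1$.*

1. *$(\text{P-rank}(r))$ with $\mathcal U^d$ is equivalent to minimizing $t$ subject to $x\in\mathcal X$, (7), (8) and (9).*
2. *$(\text{P-rank}^c(r))$ with $\mathcal U^c$ is equivalent to minimizing $t$ subject to $x\in\mathcal X$, (7), (8) and (10).*

*Both formulations add $O(k\Gamma(n+\Gamma))$ variables and linear constraints. The second adds no integer variables.*

**Proof.** Fix $x$ and $t$. By linear programming duality, as in Bertsimas and Sim (2003), (7) forces $m_{i,l}\ge f_i(x,l)$ and permits equality. Smaller values of $m$ only relax (9) and (10), so we may assume equality. By induction on $i$, the least value of $\pi_{k,\Gamma}$ permitted by (8) is
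$$\max\Big\{\sum_ib_{i,l_i}:l\in\mathbb Z^k_\geqq,\ \sum_il_i\le\Gamma\Big\}.\tag{11}$$

In (9), the least possible $b_{i,l}$ is the number of $h$ with $f_i(x,l)/r_{i,h}>t$. So the system is feasible exactly when $s_r(f(x,l))\le t$ for every allocation $l$ in (11). By (6), this says that $x$ has value at most $t$.

In (10), the last constraint and (11) force $b_{i,l}\le\Gamma t$. Since $m_{i,l}>0$, we also get $t>0$. The concave function $g_i$ is the minimum of its affine pieces. So the first constraints say that $f_i(x,l)\le t\,g_i(b_{i,l}/t)$. Taking each $b_{i,l}$ as small as possible, the system is feasible exactly when $f(x,l)\in tD(R^c(r))$ for every allocation $l$ in (11). The set $D(R^c(r))$ is convex, and $z_{\mathcal U^c}(x)=\operatorname{conv}z_{\mathcal U^d}(x)$. So this again says that $x$ has value at most $t$. □

### 4.3. The dimension needed for bounded uncertainty

We finally show that the dimension of a complete method must grow with $\Gamma$, whereas the guarantee $1+\varepsilon$ is possible with a dimension independent of $n$ and $\Gamma$. We first approximate the functions $f_i(x,\cdot)$.

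**Lemma 22.** *Let $J\ge0$ be an integer and $0<\eta\le1$. There is a family $\mathcal G_J$ of $\exp(O((J+1)/\sqrt\eta))$ positive nondecreasing functions on $[0,2^J]$ with the following property. For every continuous, concave, nondecreasing $\varphi:[0,\infty)\to\mathbb R_>$ with $\varphi(1)=1$, some $g\in\mathcal G_J$ satisfies $g\ge\varphi$ and*
$$g(b)\le\varphi(b+2\eta)+2\eta\quad(0\le b\le1),\qquad g(b)\le(1+12\eta)\varphi(b)\quad(1\le b\le2^J).$$

**Proof.** For $0\le j\le J$ put $a=2^j$, and let $h_j$ be the least power of two with $h_j\ge\varphi(a)$. Then $h_0=1$ and $h_{j+1}\in\{h_j,2h_j\}$. The set
$$\{(b/a,\,v/h_j):0\le b\le a,\ 0\le v\le\varphi(b)\}$$
is a compact convex subset of $[0,1]^2$. Choose $C_j$ within distance $\eta$ of it from the net in (B), and define
$$g_j(b)=h_j\big(\eta+\max\{v:(w,v)\in C_j,\ w\le b/a+\eta\}\big).$$
The two directions of the Hausdorff bound give
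$$\varphi(b)\le g_j(b)\le\varphi(b+2\eta a)+2\eta h_j\qquad(0\le b\le a).$$
For $b\in[a/2,a]$ we have $\varphi(b+2\eta a)\le(1+4\eta)\varphi(b)$ and $h_j\le4\varphi(b)$. Thus $g_j(b)\le(1+12\eta)\varphi(b)$ there.

Use $g_0$ on $[0,1]$ and $g_j$ on $(2^{j-1},2^j]$ for $j\ge1$, and let $g$ be the running supremum of the resulting function. The stated upper bounds persist, because they are nondecreasing in $b$ and $\varphi(1+2\eta)+2\eta\le1+4\eta$. Finally, $g$ is determined by $J+1$ members of the net and one of $2^J$ sequences $(h_j)$. □

Let $V^c(k,\rho)$ and $V^d(k,\rho)$ be the least dimensions of methods with guarantee $\rho$ on all instances with $\mathcal U^c$ and $\mathcal U^d$, respectively, where $n$ and $\Gamma$ are arbitrary.

**Theorem 23.** *There are absolute constants $c,C,\varepsilon_0>0$ such that for all $k\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\frac k{\sqrt\varepsilon}\le V^c(k,1+\varepsilon)\le C\,\frac{k\log k}{\sqrt\varepsilon},$$
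$$c\,\frac{k\log(1/\varepsilon)}{\sqrt\varepsilon}\le V^d(k,1+\varepsilon)\le C\,\frac{k\log(k/\varepsilon)}{\sqrt\varepsilon}.$$
*The upper bounds are attained by families of rank-ordering problems. For a fixed budget $\Gamma\ge3$, every complete method for $\mathcal U^c$ or $\mathcal U^d$ has dimension at least $(k-1)(\Gamma-2)$.*

**Proof.** Assume $\varepsilon\le1$, and put $\eta=\varepsilon/36$ and $P=\lceil k/\eta\rceil$.

*Upper bound for $\mathcal U^c$.* Fix $x$. Divide objective $i$ by $\mu_i=f_i(x,\Gamma/k)$ and set $\varphi_i(b)=f_i(x,b\Gamma/k)/\mu_i$. The set $K^c(x)$ becomes
$$K=D\big(\{(\varphi_i(b_i))_i:b\ge0,\ \textstyle\sum_ib_i\le k\}\big),$$
which is convex and contains $\mathbf 1$. Choose $g_i\in\mathcal G_J$ for $\varphi_i$, with $J=\lceil\log_2k\rceil+1$. Put $\sigma=k/P\le\eta$ and
$$r_{i,l}=g_i((l+1)\sigma)\qquad(0\le l\le P).$$
Taking $l_i=\lfloor b_i/\sigma\rfloor$ shows that $K\subseteq D(R(r))$.

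Conversely, let $\sum_il_i\le P$ and put $b_i=(l_i+1)\sigma+2\eta$. Then $\sum_ib_i\le(1+3\eta)k$, so $(\varphi_i(b_i))_i\in(1+3\eta)K$ by concavity. Lemma 22 gives $r_{i,l_i}\le(1+12\eta)\varphi_i(b_i)+2\eta$. Therefore
$$\gamma_K\big((r_{i,l_i})_i\big)\le(1+12\eta)(1+3\eta)+2\eta\le1+18\eta.$$
With the scaling undone, all sets $R(r)$ obtained in this way are generated by $|\mathcal G_J|^k$ templates of size $P$. Lemmas 5, 8 and 18 give the upper bound.

*Upper bound for $\mathcal U^d$.* First let $\Gamma\ge P$. For $b\ge0$ with $\sum_ib_i\le\Gamma$, put $l_i=\lceil(1-\eta)b_i\rceil$. Then $\sum_il_i\le(1-\eta)\Gamma+k\le\Gamma$ and $f(x,l)\ge(1-\eta)f(x,b)$. Thus
$$K^d(x)\subseteq K^c(x)\subseteq(1-\eta)^{-1}K^d(x).$$
The preceding templates give the factor $(1+18\eta)/(1-\eta)\le1+\varepsilon$.

Now let $\Gamma<P$ and $J=\lceil\log_2P\rceil$. Choose $g_i\in\mathcal G_J$ for $f_i(x,\cdot)/f_i(x,1)$. Put $r_{i,0}=f_i(x,0)$ and $r_{i,l}=f_i(x,1)g_i(l)$ for $1\le l\le\Gamma$. Then
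$$K^d(x)\subseteq D(R(r))\subseteq(1+12\eta)K^d(x).$$
This requires at most $P|\mathcal G_J|^k$ further templates, with the entries $r_{i,0}$ as the parameters $\nu_i$. Lemmas 5, 8 and 18 again give the bound.

*Lower bounds.* Take integers $1\le l_0<\dots<l_{m+1}\le\Gamma$. For $i\in[k-1]$ and $a\in[m]$, define the point $y^{i,a}$ by
$$y^{i,a}_i=\sqrt{l_a},\qquad y^{i,a}_k=1+\Gamma-l_a,\qquad y^{i,a}_j=\tfrac12\quad(j\ne i,k).$$
Let $Y$ be the set of these $(k-1)m$ points, and let $A\subseteq Y$.

Put $f_k(b)=1+\min\{b,\Gamma\}$. For $i<k$, let $f_i$ interpolate linearly between $(0,\frac12)$ and those points $(l_a,\sqrt{l_a})$ for which $a\in\{0,m+1\}$ or $y^{i,a}\in A$. Let it be constant after $l_{m+1}$. Its first slope is at least $1/(2\sqrt{l_0})$, so it is concave. These are the functions $f_i(x^*,\cdot)$ of a path $x^*$ with $\Gamma$ edges and the data
$$\hat c_{i,j}=f_i(0)/\Gamma,\qquad\delta_{i,j}=f_i(j)-f_i(j-1).$$
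Scaling these data and adding edges without deviations parallel to the path realizes all test instances needed in Lemma 7.

Giving budget $l_a$ to objective $i$ and the rest to objective $k$ shows that $A\subseteq K^d(x^*)\subseteq K^c(x^*)$. Now let $y^{i,a}\notin A$. Suppose that $y^{i,a}\le(1+\varepsilon)f(x^*,b)$ for an admissible allocation $b$, where we also allow $\varepsilon=0$. Coordinate $k$ gives $1+b_k\ge(1-\varepsilon)(1+\Gamma-l_a)$, and hence
$$b_i\le l_a+\varepsilon(1+\Gamma-l_a).\tag{12}$$
In each of the three cases we choose the numbers $l_a$ so that this is impossible. Then $Y$ is $(1+\varepsilon)$-shattered, and Lemma 7 gives the lower bound $(k-1)m$.

For completeness with a fixed budget, take $\varepsilon=0$ and all integers $1,\dots,\Gamma$, so $m=\Gamma-2$. Then (12) gives $b_i\le l_a$. But $f_i(l_a)<\sqrt{l_a}$ by strict concavity of the square root, a contradiction.

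For small $\varepsilon>0$, let $\Gamma=\lceil1/\varepsilon\rceil-1$ and $\tau=\sqrt{6\varepsilon}$. Start from an integer $l_0\ge1/\tau$ and set $l_{a+1}=\lceil e^{2\tau}l_a\rceil$ as long as this is at most $\Gamma$. Consecutive ratios lie in $[e^{2\tau},e^{3\tau}]$, so
$$m\ge\frac{\ln(\Gamma/l_0)}{3\tau}-2.$$
The value $f_i(l_a)$ lies on a chord of the square root over an interval containing $[e^{-2\tau}l_a,\,e^{2\tau}l_a]$. It is at most the value at $l_a$ of the chord over this smaller interval. Since $\cosh\tau>1+3\varepsilon\ge(1+\varepsilon)^2$, we get
$$f_i(l_a)\le\frac{\sqrt{l_a}}{\cosh\tau}<\frac{\sqrt{l_a}}{(1+\varepsilon)^2}.\tag{13}$$

For $\mathcal U^c$ take $l_0=\lceil(\Gamma+1)/2\rceil$, so $m=\Omega(\varepsilon^{-1/2})$. Then (12) gives $b_i\le(1+\varepsilon)l_a$. Thus $\sqrt{l_a}\le(1+\varepsilon)f_i(b_i)\le(1+\varepsilon)^2f_i(l_a)$, contradicting (13).

For $\mathcal U^d$ take $l_0=\lceil1/\tau\rceil$, so $m=\Omega(\varepsilon^{-1/2}\log(1/\varepsilon))$. Since $b_i$ is an integer and $\varepsilon\Gamma<1$, (12) gives $b_i\le l_a$. This again contradicts (13). □

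## 5. Conclusion

For problems with positive objectives, the reach of scalarization depends on the uncertainty set. With arbitrary finite scenario sets, no method of finite dimension approximates all setMR efficient solutions within any factor. With convex outcome sets, the extended max-ordering method achieves $\sqrt k$, which is optimal up to a constant among methods of polynomial dimension. With bounded uncertainty, the rank-ordering method and its interpolated variant find all setMR weakly efficient solutions through compact MILPs.

Our lower bounds concern the dimension of a method, and say nothing about running time. They do not rule out methods whose dimension grows with the instance, as Theorems 9 and 19 illustrate.

Two quantitative gaps remain: a factor $\log\rho$ in the exponent in Theorem 15(3), and a factor of at most $O(\log k)$ in Theorem 23. It would also be interesting to know whether Remark 16 extends to all scalarizing functionals.
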